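# Maximization of the sum of two ratio traces on the Stiefel manifold: Universality and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of
$$\mathrm{tr}\big((V^\top AV)(V^\top BV)^{-1}\big)+\mathrm{tr}(V^\top CV)$$
over $V\in\mathbb R^{m\times\ell}$ with $V^\top V=I_\ell$, where $A,B,C$ are symmetric and $B$ is positive definite. Zhang and Li (2014) proposed this problem and expected their arguments for the sum of a trace ratio and a trace to extend to it. We show that the direct analogue of their necessary condition for global maximizers fails for every $\ell\ge2$. We then prove several lower bounds that hold even if $A,B,C$ lie within a fixed small distance $\epsilon$ of the identity. When $\ell$ may grow, every nonempty real projective algebraic set occurs, up to homeomorphism, as the set of maximizing subspaces, and the decision problem is $\exists\mathbb R$-complete. It is then also NP-hard to approximate the maximum within $c\epsilon^2\ell$ for an absolute constant $c>0$, although one eigen-decomposition achieves $5\epsilon^2\ell$. For large fixed $\ell$, the running time $m^{O(\ell^2)}$ is optimal up to the constant in the exponent, assuming the exponential time hypothesis.

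**Keywords** ratio trace, Rayleigh quotient, Stiefel manifold, optimality condition, universality, hardness of approximation

**MSC(2020)** 65F15, 90C26, 68Q17, 14P05

## 1 Introduction

The subject of this paper is the problem
$$g_{\max}:=\max_{V^\top V=I_\ell}g(V),\qquad g(V):=\mathrm{tr}\big((V^\top AV)(V^\top BV)^{-1}\big)+\mathrm{tr}(V^\top CV),\tag{1.1}$$
in which $A,B,C\in\mathbb R^{m\times m}$ are symmetric, $B$ is positive definite, and $\ell<m$.

For $\ell=1$, optimality conditions were obtained by Zhang [22], and global algorithms are given in [14, 21]. Zhang and Li [23] extended the optimality conditions to a different subspace version,
$$\max_{V^\top V=I_\ell}\left\{\frac{\mathrm{tr}(V^\top AV)}{\mathrm{tr}(V^\top BV)}+\mathrm{tr}(V^\top CV)\right\}.\tag{1.2}$$
Their main result [23, Theorem 4.1] says that a global maximizer $V$ of (1.2) spans a dominant eigenspace of an explicit symmetric matrix $E(V)$. Results of this kind underlie the self-consistent-field (SCF) approach; see [11] for a general theory. In their closing section, Zhang and Li put forward (1.1) and observed that it covers the sum of two arbitrary ratio traces. Without formulating a conjecture, they expressed the belief that similar arguments would apply to it.

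We establish limits on such an extension. Fix a rational number $0<\epsilon\le1/10$, and call $(A,B,C)$ *$\epsilon$-close* if each of the three matrices is within $\epsilon$ of $I_m$ in the spectral norm. Our results are as follows. Items (2)–(4) concern $\epsilon$-close data.

(1) If $V^\top AV$ and $V^\top BV$ are multiples of the identity, the first order condition of (1.1) is an eigenvalue equation of the same form as in [23]. For every $\ell\ge2$, the unique maximizing subspace can then belong to the eigenvalues in positions $1,3,\dots,2\ell-1$. No lower positions are possible in this case.

(2) Every nonempty real projective algebraic set is homeomorphic to the set of maximizing subspaces of some instance. With $\ell$ part of the input, deciding whether $g_{\max}\ge2\ell$ is complete for the existential theory of the reals, $\exists\mathbb R$.

(3) For large fixed $\ell$, there can be $m^{\Omega(\ell^2)}$ isolated maximizing subspaces. Under the exponential time hypothesis (ETH), computing $g_{\max}$ within $m^{-25}$ takes time $m^{\Omega(\ell^2)}$. Both exponents have the optimal order.

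(4) A dominant eigenbasis of $A-B+C$ is optimal within $5\epsilon^2\ell$. Unless P = NP, no algorithm that is polynomial in the input size, with $\ell$ unrestricted, improves this guarantee by more than an absolute constant factor.

We know of no earlier hardness result for (1.1). Lai, Lim and Ye [10] proved that general quadratic optimization on the Grassmannian is NP-hard and has no fully polynomial approximation scheme unless P = NP; see also [9, 20]. That class is hard already for $\ell=1$, whereas (1.1) is solvable in polynomial time for each fixed $\ell$. Closer to our setting, NP-hardness was recently proved for two trace problems on the orthogonal group with few coefficient matrices [4, 24]. Those problems do not involve ratio traces.

In Section 2 we derive the optimality conditions and prove (1). Section 3 contains the main construction, which embeds a system of quadratic matrix equations in (1.1). Sections 4, 5 and 6 apply it to prove (2), (3) and (4), respectively. Section 7 has some concluding remarks.

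**Notation.** $\mathbb O^{m\times\ell}$ is the set of real $m\times\ell$ matrices with orthonormal columns, and $\mathcal R(Z)$ is the range of $Z$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $[Y;Z]$ for $Y$ stacked above $Z$. Projectors are orthogonal projectors. Since $g(V)$ depends only on $\mathcal R(V)$, we work with the set of maximizing subspaces
$$\mathcal M:=\{\mathcal R(V):V\in\mathbb O^{m\times\ell},\ g(V)=g_{\max}\}.$$
Complexity statements refer to rational data and the bit model.

## 2 Optimality conditions

For $V\in\mathbb O^{m\times\ell}$, put $S=V^\top BV$, $T=V^\top AV$ and $M_V=V^\top CV$. Define a self-adjoint operator and a quadratic form on $\mathbb R^{m\times\ell}$ by
$$\mathcal E_V(X):=AXS^{-1}-BXS^{-1}TS^{-1}+CX,\qquad \psi_V(X):=\mathrm{tr}(X^\top\mathcal E_V(X))-\mathrm{tr}(XM_VX^\top).$$
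Let $\mathrm{ind}(V)$ be the number of positive eigenvalues of $\psi_V$ on $\{X:V^\top X=0\}$.

For $\ell=1$, $\mathcal E_V$ is the matrix $E(V)$ of [23]. If the index for (1.2) is defined in the same way, with $E(V)X$ in place of $\mathcal E_V(X)$, then [23, Theorem 4.1] says exactly that every global maximizer of (1.2) has index zero.

### 2.1 Local maximizers

**Theorem 2.1.** *A local maximizer $V$ of* (1.1) *satisfies $\mathcal E_V(V)=VM_V$ and*
$$\psi_V(X)\le0\quad\text{whenever}\quad V^\top X=0,\quad V^\top BX+X^\top BV=0.\tag{2.1}$$
*In particular, $\mathrm{ind}(V)\le\ell(\ell+1)/2$.*

*Proof.* The Euclidean gradient of $g$ is $2\mathcal E_V(V)$, and $V^\top\mathcal E_V(V)=M_V$. This gives the first order condition.

For $Y$ of full column rank, the value of $g$ on $\mathcal R(Y)$ is
$$\mathrm{tr}\big(Y^\top AY(Y^\top BY)^{-1}\big)+\mathrm{tr}\big(Y^\top CY(Y^\top Y)^{-1}\big).$$
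Take $Y=V+tX$ with $X$ as in (2.1). Then $Y^\top Y=I+t^2X^\top X$ and $Y^\top BY=S+t^2X^\top BX$. The coefficient of $t^2$ in the value is therefore $\psi_V(X)$, which proves (2.1). The last condition in (2.1) consists of $\ell(\ell+1)/2$ linear equations, and the bound on the index follows. □

### 2.2 Global maximizers

Suppose that
$$S=\sigma I_\ell,\qquad T=\tau I_\ell,\tag{2.2}$$
as is automatic for $\ell=1$. Then $\mathcal E_V$ is multiplication by the symmetric matrix
$$E:=\sigma^{-1}A-\tau\sigma^{-2}B+C,$$
and the first order condition reads $EV=VM_V$. The idea of [23], to rotate one column while keeping the denominator fixed, gives the following.

**Theorem 2.2.** *If a global maximizer $V$ of* (1.1) *satisfies* (2.2)*, then $\lambda_j(M_V)\ge\lambda_{2j-1}(E)$ for all $j\le\ell$ with $2j-1\le m$.*

*Proof.* We may assume that $M_V$ is diagonal with decreasing entries. Suppose $\lambda:=\lambda_j(M_V)<\lambda_{2j-1}(E)$. At most $j-1$ eigenvalues of $M_V$ exceed $\lambda$, so $\mathcal R(V)^\perp$ contains $j$ orthonormal eigenvectors of $E$ with eigenvalues above $\lambda$. Their span contains a unit vector $\boldsymbol u$ for which the first $j-1$ entries of $V^\top B\boldsymbol u$ vanish.

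Write $V^\top B\boldsymbol u=\gamma\boldsymbol y$, where $\boldsymbol y$ is a unit vector whose first $j-1$ entries vanish, and let $\boldsymbol v=V\boldsymbol y$. Then $\boldsymbol u^\top E\boldsymbol u>\lambda\ge\boldsymbol v^\top E\boldsymbol v$. If $\gamma=0$, then $X=\boldsymbol u\boldsymbol y^\top$ violates (2.1). If $\gamma\ne0$, choose $\alpha\ne0$ and $\beta$ with
$$\alpha^2+\beta^2=1,\qquad\alpha(\boldsymbol u^\top B\boldsymbol u-\sigma)+2\beta\gamma=0.$$
The matrix $U=V+(\alpha\boldsymbol u+\beta\boldsymbol v-\boldsymbol v)\boldsymbol y^\top$ satisfies $U^\top U=I$ and $U^\top BU=\sigma I$. Hence
$$g(U)-g(V)=\mathrm{tr}(U^\top EU)-\mathrm{tr}(V^\top EV)=\alpha^2(\boldsymbol u^\top E\boldsymbol u-\boldsymbol v^\top E\boldsymbol v)>0,$$
a contradiction. □

For $\ell=1$ this is the dominance property of [22]. For larger $\ell$ it is much weaker than dominance, but it cannot be improved.

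**Theorem 2.3.** *For every $\ell\ge2$ there is an instance with $m=2\ell$ that has a unique maximizing subspace $\mathcal R(V_*)$, at which* (2.2) *holds, $E$ has simple eigenvalues, and*
$$\lambda_j(M_{V_*})=\lambda_{2j-1}(E)\quad(1\le j\le\ell),\qquad\mathrm{ind}(V_*)=\ell(\ell-1)/2.$$

*Proof.* Let $\Theta=\mathrm{diag}(3,6,\dots,3\ell)$, $\rho=90\ell^2$, and
$$E_0=\begin{bmatrix}\Theta+I&0\\0&\Theta-I\end{bmatrix},\qquad B=\begin{bmatrix}I&I/2\\I/2&I\end{bmatrix},\qquad A=-\rho I,\qquad C=E_0-\rho B.$$
At $V_*=[I;0]$ we have $S=I$, $T=-\rho I$, $E=E_0-\rho I$ and $M_{V_*}=\Theta+I-\rho I$. Also $\psi_{V_*}([0;Z])=\sum_{i,j}(3i-3j-2)Z_{ij}^2$. This gives the assertions about the eigenvalues and the index.

To prove global optimality, let $V=[Y;Z]\in\mathbb O^{2\ell\times\ell}$ and $K=Y^\top Z+Z^\top Y$. Then $S=I+K/2$ and
$$g(V)-g(V_*)=-\rho\,\mathrm{tr}(S+S^{-1}-2I)+\mathrm{tr}\big(\Theta(YY^\top+ZZ^\top-I)\big)-2\|Z\|_{\rm F}^2.\tag{2.3}$$
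Since $(Y\pm Z)^\top(Y\pm Z)=I\pm K$, we have $\|K\|_2\le1$. Thus
$$\mathrm{tr}(S+S^{-1}-2I)=\tfrac14\mathrm{tr}(K^2S^{-1})\ge\tfrac16\|K\|_{\rm F}^2.$$
Take polar decompositions $Y\pm Z=U_\pm(I\pm K)^{1/2}$. Then $\|Y\pm Z-U_\pm\|_{\rm F}\le\|K\|_{\rm F}$, so $\|U_+-U_-\|_{\rm F}\le2\|Z\|_{\rm F}+2\|K\|_{\rm F}$. Moreover,
$$YY^\top+ZZ^\top-I=\tfrac12\big[(U_+-U_-)KU_+^\top+U_-K(U_+-U_-)^\top\big].$$
The middle term of (2.3) is therefore at most
$$6\ell\|K\|_{\rm F}(\|Z\|_{\rm F}+\|K\|_{\rm F})\le\|Z\|_{\rm F}^2+15\ell^2\|K\|_{\rm F}^2.$$
As $\rho/6=15\ell^2$, we obtain $g(V)-g(V_*)\le-\|Z\|_{\rm F}^2$. □

In this example, an SCF step that selects the dominant eigenspace of $E$ moves away from the only maximizing subspace. The example also shows that, to leading order in $\ell$, global optimality restricts the index no more than local optimality does.

## 3 An embedding of quadratic matrix equations

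Let $1\le d\le n$, and let $F_1,\dots,F_s\in\mathbb R^{(d+n)\times(d+n)}$ satisfy $\|F_k\|_2\le1$. These matrices need not be symmetric. Writing $\widehat X:=[I_d;X]$, consider the system
$$X\in\mathbb O^{n\times d},\qquad\widehat X^\top F_k\widehat X=0\quad(1\le k\le s),\tag{3.1}$$
and its least normalized residual
$$\mu:=\min_{X\in\mathbb O^{n\times d}}\ \max_{1\le k\le s}\ d^{-1/2}\|\widehat X^\top F_k\widehat X\|_{\rm F}\in[0,2].$$
For $d=1$, (3.1) is, up to scaling, an arbitrary system of $s$ equations of degree at most two on the unit sphere.

**Theorem 3.1.** *Let $r\ge3$ satisfy $\binom{r-1}2\ge s$, and put $\ell=rd$ and $m=r(d+n)$. There is an $\epsilon$-close triple $(A,B,C)$ of order $m$ with the following properties.*

(a) *$g(V)=2\ell$ if and only if $\mathcal R(V)=\mathcal R(I_r\otimes\widehat X)$ for a solution $X$ of* (3.1).

(b) *$g_{\max}\le2\ell-10^{-10}\epsilon^2d\,(\mu/r)^4$.*

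*If the $F_k$ are rational, so is the triple, and it is computable in time polynomial in $r$ and their size.*

The proof rests on a choice of $A$ and $C$ that makes $2\ell-g$ a sum of squares. For symmetric $D,W\in\mathbb R^{m\times m}$, let
$$\Phi(V):=\|(I-VV^\top)DV\|_{\rm F}^2+\|V^\top WV\|_{\rm F}^2.$$
Thus $\Phi(V)=0$ exactly when $\mathcal R(V)$ is invariant under $D$ and the bilinear form of $W$ vanishes on it.

**Lemma 3.2.** *Suppose $\|D\|_2,\|W\|_2\le1$. Put $t=\epsilon/3$, $G=(I+tD)^{-1}$, and*
$$B=I+tD+tW,\qquad A=BG+GB-I,\qquad C=2I-GBG.\tag{3.2}$$
*Then $(A,B,C)$ is $\epsilon$-close, and for all $V\in\mathbb O^{m\times\ell}$,*
$$\tfrac12t^2\Phi(V)\le2\ell-g(V)\le2t^2\Phi(V).\tag{3.3}$$

*Proof.* The matrices $B-I=t(D+W)$, $A-I=t(WG+GW)$ and $C-I=t(GD-GWG)$ all have norm at most $3t$, because $\|G\|_2\le1/(1-t)$ and $t\le1/30$.

Let $R=GV-VS^{-1}$. Expanding gives
$$\mathrm{tr}(R^\top BR)=\mathrm{tr}(V^\top GBGV)-\mathrm{tr}\big(V^\top(BG+GB)VS^{-1}\big)+\mathrm{tr}(S^{-1})=2\ell-g(V).$$
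On the other hand,
$$G^{-1}RS=VS-(I+tD)V=t\big[V(V^\top WV)-(I-VV^\top)DV\big].$$
The two terms in brackets have orthogonal ranges, so $\|G^{-1}RS\|_{\rm F}^2=t^2\Phi(V)$. The eigenvalues of $G^{-1}$ lie in $[1-t,1+t]$, and those of $B$ and $S$ lie in $[1-2t,1+2t]$. Hence
$$\frac{1-2t}{(1+t)^2(1+2t)^2}\,t^2\Phi(V)\le\mathrm{tr}(R^\top BR)\le\frac{1+2t}{(1-t)^2(1-2t)^2}\,t^2\Phi(V),$$
which implies (3.3). □

For $W=0$, the bound $g\le2\ell$ is the trace of the classical inequality $(V^\top BV)^{-1}\preceq V^\top B^{-1}V$. The choice (3.2) adds the condition $V^\top WV=0$ to the case of equality. Isotropy conditions of this kind, for families of alternating forms, were used to encode independent sets in [2].

*Proof of Theorem 3.1.* Partition $\mathbb R^m$ into $r$ blocks of size $d+n$, and let $J=\mathrm{diag}(-I_d,I_n)$. Set $W_{ii}=W_{ir}=W_{ri}=J$ for all $i$. Assign to each $k\le s$ its own pair $i<j<r$, and set $W_{ij}=W_{ji}^\top=F_k$. All other blocks are zero. Apply Lemma 3.2 to
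$$D=\frac1r\,\mathrm{diag}(1,\dots,r)\otimes I_{d+n},\qquad W=\frac1r\,[W_{ij}]_{i,j=1}^r.$$
Both matrices have norm at most one. The claim about rational data is clear from (3.2).

(a) By (3.3), $g(V)=2\ell$ is equivalent to $\Phi(V)=0$. Suppose this holds. Invariance under $D$ gives $\mathcal R(V)=\mathcal V_1\oplus\cdots\oplus\mathcal V_r$, with $\mathcal V_i$ in the $i$-th block. The form of $J$ vanishes on $\mathcal V_i$, so the projection of $\mathcal V_i$ onto its first $d$ coordinates is injective. Since the dimensions add up to $rd$, each of them equals $d$. Thus $\mathcal V_i=\mathcal R(\widehat X_i)$ for some $X_i\in\mathbb R^{n\times d}$.

The blocks $W_{ii}$ and $W_{ir}$ give $X_i^\top X_i=X_i^\top X_r=I$, so all $X_i$ equal $X_r$. The remaining blocks say that $X_r$ solves (3.1). The converse follows by substitution.

(b) Fix $V$, and let $\Phi=\Phi(V)$ and $\eta=7r^2\sqrt\Phi$. We round $V$ to an approximate solution of (3.1).

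*Step 1: A block diagonal projector.* Let $P=VV^\top$, and let $\bar P$ be its block diagonal part. The $(i,j)$ block of $DP-PD$ is $(i-j)P_{ij}/r$, and $\|DP-PD\|_{\rm F}^2\le2\Phi$. Hence $\|P-\bar P\|_{\rm F}\le r\sqrt{2\Phi}$.

Choose a block diagonal projector $P'=\mathrm{diag}(P_1',\dots,P_r')$ onto $\ell$ dominant eigenvectors of $\bar P$. By Fan's trace maximization principle, $P'$ is a nearest rank $\ell$ projector to $\bar P$. Therefore $\|P-P'\|_{\rm F}\le2r\sqrt{2\Phi}$, and
$$\|P'WP'\|_{\rm F}\le\sqrt\Phi+2\|P-P'\|_{\rm F}\le7r\sqrt\Phi.$$
Equivalently, $\sum_{i,j}\|P_i'W_{ij}P_j'\|_{\rm F}^2\le\eta^2$.

*Step 2: Equal ranks.* Let $\ell_i$ be the rank of $P_i'$. Its range meets $\{0\}\times\mathbb R^n$ in dimension at least $\ell_i-d$, and $P_i'JP_i'$ is the identity on that intersection. Hence $\sum_i\max(\ell_i-d,0)\le\eta^2$. Since $\sum_i\ell_i=rd$, it follows that $\sum_i|\ell_i-d|\le2\eta^2$.

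Shrink or enlarge each range to dimension $d$. This changes each projector by at most $\sqrt2\eta$ in the Frobenius norm. Orthonormal bases $V_i$ of the new ranges therefore satisfy
$$\|V_i^\top W_{ij}V_j\|_{\rm F}\le(1+2\sqrt2)\eta\le4\eta\quad\text{for all }i,j.\tag{3.4}$$

*Step 3: Graphs of isometries.* By two polar decompositions, we can choose
$$V_i=[\cos\Theta_i;\ X_i\sin\Theta_i],$$
where $X_i\in\mathbb O^{n\times d}$ and $\Theta_i$ is symmetric with spectrum in $[0,\pi/2]$. Then $V_i^\top JV_i=-\cos2\Theta_i$. Since $|\theta-\pi/4|\le|\cos2\theta|$ on $[0,\pi/2]$,
$$\|V_i-\widehat X_i/\sqrt2\|_{\rm F}\le\|\Theta_i-\tfrac\pi4I\|_{\rm F}\le\|\cos2\Theta_i\|_{\rm F}\le4\eta.$$
Both $V_i$ and $\widehat X_i/\sqrt2$ have orthonormal columns, so (3.4) gives $\|\widehat X_i^\top W_{ij}\widehat X_j\|_{\rm F}\le24\eta$ for all $i,j$.

*Step 4: A single isometry.* Put $\zeta=\eta/\sqrt d$. Taking $j=r$ in the last bound yields
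$$\|X_i-X_r\|_{\rm F}^2=2\,\mathrm{tr}(I-X_i^\top X_r)\le48\zeta d.$$
Since $\|\widehat X_i\|_2=\sqrt2$, every $k$ satisfies
$$\|\widehat X_r^\top F_k\widehat X_r\|_{\rm F}\le24\eta+2\sqrt2\sqrt{48\zeta d}.$$
Thus $\mu\le24\zeta+20\sqrt\zeta$. Together with $\mu\le2$, this implies $\mu\le44\sqrt\zeta$. Finally, by (3.3),
$$2\ell-g(V)\ge\frac{\epsilon^2}{18}\Phi=\frac{\epsilon^2\zeta^2d}{882\,r^4}\ge\frac{\epsilon^2d\,\mu^4}{882\cdot44^4\,r^4}\ge10^{-10}\epsilon^2d\,(\mu/r)^4.\qquad\square$$

## 4 Universality of the global maximizers

A real projective algebraic set is the common zero set of finitely many real homogeneous polynomials in a real projective space.

**Theorem 4.1.** *For every nonempty real projective algebraic set $\mathcal S$, there is an $\epsilon$-close instance of* (1.1) *for which $\mathcal M$ is homeomorphic to $\mathcal S$. If $\mathcal S$ is a smooth submanifold, then $\mathcal M$ is diffeomorphic to it.*

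*Proof.* Square the defining polynomials, multiply them by powers of the sum of the squares of the variables to equalize their degrees, and add. Then $\mathcal S$ is defined by one form of even degree $2k$. The image of the Veronese embedding of degree $k$ is cut out by quadrics, and that form becomes one more quadric. So $\mathcal S$ is identified with $\{[\boldsymbol u]:\boldsymbol u^\top Q_j\boldsymbol u=0\text{ for all }j\}$ for finitely many matrices $Q_j$.

The map $[\boldsymbol u]\mapsto\boldsymbol u\boldsymbol u^\top/\boldsymbol u^\top\boldsymbol u$ identifies this set with
$$\{Z:Z=Z^\top,\ Z^2=Z,\ \mathrm{tr}(Z)=1,\ \mathrm{tr}(Q_jZ)=0\text{ for all }j\}.$$
These equations have degree at most two and imply $\|Z\|_{\rm F}=1$. After scaling, they form a solvable system (3.1) with $d=1$. By Theorem 3.1, $\mathcal M$ is the image of its solution set under $X\mapsto\mathcal R(I_r\otimes\widehat X)$. Each of the three maps is a smooth embedding of its ambient manifold. □

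By the Nash–Tognoli theorem, every closed smooth manifold is diffeomorphic to a nonsingular real projective algebraic set (see [13]). Hence every such manifold occurs as $\mathcal M$. Theorem 4.1 is in the spirit of Reineke's theorem that every projective variety is a quiver Grassmannian [18], whose proof also starts from the Veronese embedding.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP.

**Theorem 4.2.** *Given $A,B,C,\ell$ and a rational $\theta$, deciding whether $g_{\max}\ge\theta$ is $\exists\mathbb R$-complete. It remains so for $\epsilon$-close data and $\theta=2\ell$.*

*Proof.* The inequality $g_{\max}\ge\theta$ holds exactly when
$$V^\top V=I,\qquad(V^\top BV)Y=V^\top AV,\qquad\mathrm{tr}(Y)+\mathrm{tr}(V^\top CV)=\theta+z^2\tag{4.1}$$
has a real solution $(V,Y,z)$. This proves membership.

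Schaefer [19] proved that it is $\exists\mathbb R$-hard to decide whether given integer polynomials of degree at most two have a common zero in the unit ball. One additional coordinate turns the ball into a sphere. Rational scaling then gives a system (3.1) with $d=1$. By Theorem 3.1, it is solvable if and only if $g_{\max}\ge2\ell$. □

## 5 A lower bound for a fixed number of columns

Upper bounds follow from a theorem of Grigoriev and Pasechnik [7, Theorem 1.2 and Corollary 1.4], which extends work of Barvinok [1]. Let $Q:\mathbb R^n\to\mathbb R^k$ be a quadratic map and $p$ a polynomial of bounded degree. The theorem says that the zero set of $p\circ Q$ has $n^{O(k)}$ connected components. For integer data of length $L$, a point in each component can be found in time $n^{O(k)}L^{O(1)}$.

The sum of the squared residuals in (4.1) is a quartic polynomial in $O(\ell^2)$ quadratic functions of at most $2m^2$ variables. So $g_{\max}\ge\theta$ can be decided in time $m^{O(\ell^2)}L^{O(1)}$. Taking $\theta=g_{\max}$ shows that $\mathcal M$ has $m^{O(\ell^2)}$ components for rational data. We now show that both exponents have the right order.

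**Theorem 5.1.** (a) *Let $\ell\ge4$ and $k=\lfloor(\ell-1)(\ell-2)/6\rfloor$. For every integer $q\ge1$, there is a rational $\epsilon$-close instance with $m=\ell(kq+k+2)$ that has exactly $2(2q)^k$ maximizing subspaces.*

(b) *Assume ETH. There are constants $c>0$ and $\ell_0$ such that, for each fixed $\ell\ge\ell_0$, no algorithm computes $g_{\max}$ within $m^{-25}$ in time $O(m^{c\ell^2})$. This holds for $\epsilon$-close data whose entries have $O(\log m)$ bits.*

*Proof.* For positive integers $k,q$, let $\boldsymbol\xi\in\mathbb R^n$, $n=k(q+1)+1$, consist of variables $y_{ia}$ and $t_i$ $(1\le i\le k,\ 1\le a\le q)$ and one slack variable. On the sphere $\|\boldsymbol\xi\|_2=2k$, consider the $3k$ equations
$$\sum_ay_{ia}^2=1,\qquad\sum_a\frac aq\,y_{ia}^2=t_i,\qquad\sum_a\Big(\frac aq\Big)^2y_{ia}^2=t_i^2\qquad(1\le i\le k).\tag{5.1}$$

(a) The equations imply $\sum_a(a/q-t_i)^2y_{ia}^2=0$. Thus, for each $i$, one $y_{ia}$ equals $\pm1$, the others vanish, and $t_i=a/q$. Every such choice leaves two values for the slack variable. This gives $2(2q)^k$ solutions. Rescale, and apply Theorem 3.1 with $d=1$ and $r=\ell$.

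(b) Consider a 3-SAT formula with $N_1$ variables and $N_2$ clauses, and put $N=N_1+2N_2$. By the sparsification lemma [8], ETH provides $c_0>0$ such that satisfiability cannot be decided in time $O(2^{c_0N})$. For $\ell\ge8$, put
$$k=\Big\lfloor\tfrac14\tbinom{\ell-1}2\Big\rfloor\ge\frac{\ell^2}{16},\qquad h=\lceil N/k\rceil,\qquad q=2^h.$$

We first group the variables and clauses, as in the lower bound for $k$-SUM in [16]. Replace a clause with literals $l_1,l_2,l_3$ by the equation $l_1+l_2+l_3+z'+z''-3=0$, with two new binary variables $z',z''$. Its left side takes values in $[-3,2]$, and the absolute values of its coefficients sum to at most $8$.

Split these equations into $k$ groups of size at most $h$. Add the equations in each group with weights $1,4,\dots,4^{h-1}$. The sum vanishes only if all its terms do, since otherwise the first nonzero left side would be divisible by $4$. Next pad the binary variables to $k$ groups of size $h$, and number the assignments of each group by $1,\dots,q$. The formula is satisfiable if and only if some $a_1,\dots,a_k\in\{1,\dots,q\}$ satisfy
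$$\sum_{i=1}^kw_{ij}(a_i)=0\qquad(1\le j\le k).\tag{5.2}$$
Here the integer $w_{ij}(a)$ is the contribution of assignment $a$ of group $i$ to equation $j$, with constant terms included in $i=1$. We have $|w_{ij}(a)|\le3q^2$.

Append to (5.1) the equations
$$\sum_{i,a}w_{ij}(a)\,y_{ia}^2=0\qquad(1\le j\le k).\tag{5.3}$$
If the formula is satisfiable, these $4k$ equations have a solution on the sphere.

Suppose it is not. Let $\nu$ be the largest absolute residual in (5.1) and (5.3) at an arbitrary point of the sphere. Then
$$\sum_a(a/q-t_i)^2y_{ia}^2\le(1+|t_i|)^2\nu\le9k^2\nu.$$
Choose $a_i$ so that $a_i/q$ is nearest to $t_i$. Every other $a/q$ is at distance at least $1/(2q)$ from $t_i$. Hence $\sum_{a\ne a_i}y_{ia}^2\le36k^2q^2\nu$, and so
$$|y_{ia_i}^2-1|+\sum_{a\ne a_i}y_{ia}^2\le73k^2q^2\nu.$$
By (5.3), each sum in (5.2) has absolute value at most $220k^3q^4\nu$. One of these sums is a nonzero integer, so $\nu\ge1/(220k^3q^4)$.

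Put $X=\boldsymbol\xi/(2k)$ and divide all equations by $12k^2q^2$. This produces a system (3.1) with $d=1$ and $s=4k\le\binom{\ell-1}2$. In the unsatisfiable case,
$$\mu\ge\frac1{2640\,k^5q^6}\ge\frac1{2640\,n^6}.$$
Theorem 3.1 with $r=\ell$ gives an instance with $m=\ell(n+1)$. Its entries have $O(\log m)$ bits because $G$ in (3.2) is diagonal. It has $g_{\max}=2\ell$ in the satisfiable case, and $2\ell-g_{\max}=\Omega(\epsilon^2m^{-24})$ otherwise. For large $m$, accuracy $m^{-25}$ separates the two cases.

The instance is built in time $O(m^{c_1})$ for an absolute constant $c_1$, and $m=O(2^{16N/\ell^2})$ for fixed $\ell$. Take $c=c_0/16$, and choose $\ell_0\ge8$ with $c\ell_0^2\ge c_1$. An algorithm as in the statement would then decide satisfiability in time $O(2^{c_0N})$, a contradiction. □

## 6 A lower bound for approximate maximizers

For $\epsilon$-close data, linearization gives a simple approximation. Its error bound turns out to be optimal up to a constant factor, unless P = NP.

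**Theorem 6.1.** (a) *Let $(A,B,C)$ be $\epsilon$-close, and let $V_0$ be an orthonormal eigenbasis for the $\ell$ largest eigenvalues of $A-B+C$. Then $g(V_0)\ge g_{\max}-5\epsilon^2\ell$.*

(b) *There is a constant $c>0$, independent of $\epsilon$, such that it is NP-hard to distinguish*
$$g_{\max}=2\ell\qquad\text{from}\qquad g_{\max}\le2\ell-c\epsilon^2\ell$$
*for $\epsilon$-close data with $m=3\ell$. In particular,* (1.1) *has no polynomial-time approximation scheme unless* P = NP.

The gap in Theorem 3.1(b) is proportional to $\ell$ only when $r$ is bounded. We must therefore encode a hard problem by a bounded number of matrix equations. We use two known results.

**(i) Gap 3-coloring** [5, 17]. There are constants $b$ and $\delta>0$ for which the following is NP-hard. Given a graph with $N$ vertices and maximum degree at most $b$, distinguish the case that it is 3-colorable from the case that every 3-coloring has at least $\delta N$ monochromatic edges.

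**(ii) Property (T)** (see [3]). Let $\gamma_1,\dots,\gamma_6$ be the elementary matrices $I_3+\boldsymbol e_i\boldsymbol e_j^\top$, $i\ne j$, which generate $\mathrm{SL}_3(\mathbb Z)$. There is $\kappa>0$ such that every orthogonal representation $\pi$ of this group and every vector $\boldsymbol x$ satisfy
$$\kappa\|\boldsymbol x-\bar{\boldsymbol x}\|\le\max_a\|\pi(\gamma_a)\boldsymbol x-\boldsymbol x\|,$$
where $\bar{\boldsymbol x}$ is the projection of $\boldsymbol x$ onto the invariant vectors.

We apply (ii) to the conjugation action on matrices, as Lubotzky and Zelmanov [12] did to construct dimension expanders.

**Lemma 6.2.** *There are constants $\mu_0>0$ and $N_0$ with the following property. From a graph as in* (i) *with $N\ge N_0$, one can compute in polynomial time a rational system* (3.1) *with $s=8$ and $n=2d$, such that $\mu=0$ in the first case of* (i) *and $\mu\ge\mu_0$ in the second.*

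*Proof.* Choose a prime $p\in[N,2N]$, and put $q=p^2+p+1$ and $d=Nq$. The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on the $q$ points of the projective plane over $\mathbb F_p$. Let $U_a$ be the permutation matrix of $\gamma_a$. By double transitivity, the matrices that commute with all $U_a$ are spanned by $I_q$ and the projector $\Pi$ onto the constant vectors.

Let $q'$ be the power of two in $(q/2,q]$. Take $N$ rows of the Sylvester–Hadamard matrix of order $q'$ and pad them with ones. This gives $\boldsymbol h_1,\dots,\boldsymbol h_N\in\{\pm1\}^q$ with $\|\boldsymbol h_u-\boldsymbol h_v\|_2^2=2q'\ge q$ for $u\ne v$. With $\Gamma$ the adjacency matrix of the graph, define
$$L_a=I_N\otimes U_a\quad(1\le a\le6),\qquad L_7=\mathrm{diag}([\boldsymbol h_1;\dots;\boldsymbol h_N]),\qquad K=b^{-1}\Gamma\otimes I_q.$$
The $L_a$ are orthogonal, and $\|K\|_2\le1$. For $X=[X_1;X_2]\in\mathbb O^{2d\times d}$, impose
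$$X_1^\top L_aX_1+X_2^\top L_aX_2=L_a\qquad(1\le a\le7),\tag{6.1}$$
$$X_1^\top KX_1+X_2^\top KX_2=-K/2.\tag{6.2}$$
This is (3.1) with $F_a=\mathrm{diag}(-L_a,L_a,L_a)$ and $F_8=\mathrm{diag}(K/2,K,K)$.

Suppose the graph is 3-colorable. Represent the colors by three unit vectors in $\mathbb R^2$ with mutual inner products $-1/2$, and let $(x_{v1},x_{v2})$ be the color of vertex $v$. The matrices $X_j=\mathrm{diag}(x_{1j},\dots,x_{Nj})\otimes I_q$ commute with all $L_a$ and satisfy $X_1^2+X_2^2=I$ and (6.2). Hence $\mu=0$.

Now suppose the second case of (i) holds, and let $X$ attain $\mu$. Write $|Z|:=\|Z\|_{\rm F}/\sqrt d$ and $\omega:=\sqrt\mu+1/N$. The implied constants below depend only on $\kappa$ and $b$. For $a\le7$,
$$\sum_{j=1}^2|L_aX_j-X_jL_a|^2=\frac2d\,\mathrm{tr}\Big(L_a^\top\Big[L_a-\sum_{j=1}^2X_j^\top L_aX_j\Big]\Big)\le2\mu.\tag{6.3}$$

Let $\bar X_j$ be the average of $X_j$ under conjugation by the finite group generated by $L_1,\dots,L_6$. By (ii) and (6.3), $|X_j-\bar X_j|\le\sqrt{2\mu}/\kappa$. Every $q\times q$ block of $\bar X_j$ commutes with all $U_a$, and $\|\bar X_j\|_2\le1$. Therefore
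$$\bar X_j=Y_j\otimes(I_q-\Pi)+Y_j'\otimes\Pi,\qquad\|Y_j\|_2,\|Y_j'\|_2\le1.$$
Since $\Pi$ has rank one, $|\bar X_j-Y_j\otimes I_q|\le2/\sqrt q\le2/N$. Thus $|X_j-Y_j\otimes I_q|=O(\omega)$.

Let $Z_j$ be the diagonal part of $Y_j\otimes I_q$. By the separation of the $\boldsymbol h_v$ and by (6.3) with $a=7$,
$$|Y_j\otimes I_q-Z_j|^2\le\frac1d\sum_{u,v}(Y_j)_{uv}^2\|\boldsymbol h_u-\boldsymbol h_v\|_2^2=|L_7(Y_j\otimes I_q)-(Y_j\otimes I_q)L_7|^2=O(\omega^2).$$
Hence $|X_j-Z_j|=O(\omega)$. Also $\|Z_j\|_2\le1$.

Put $\boldsymbol z_v=[(Y_1)_{vv};(Y_2)_{vv}]$. Replacing $X_j$ by $Z_j$ in $X^\top X=I$ and in (6.2) leaves normalized residuals of size $O(\omega)$. This means that
$$\sum_v(\|\boldsymbol z_v\|_2^2-1)^2=O(\omega^2N),\qquad\sum_{\text{edges }uv}(\boldsymbol z_u^\top\boldsymbol z_v+\tfrac12)^2=O(\omega^2N).$$
Let $\boldsymbol x_v$ be a unit vector nearest to $\boldsymbol z_v$, so that $\|\boldsymbol x_v-\boldsymbol z_v\|_2\le\big|\|\boldsymbol z_v\|_2^2-1\big|$. The degree bound and the Cauchy–Schwarz inequality give
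$$\sum_{\text{edges }uv}\big|\boldsymbol x_u^\top\boldsymbol x_v+\tfrac12\big|=O(\omega N).\tag{6.4}$$

Finally, use the rounding of Goemans and Williamson [6]. Cut the unit circle into three equal arcs at a uniformly random position, and color $v$ by the arc that contains $\boldsymbol x_v$. Two vectors at angle $\varphi\in[0,\pi]$ receive the same color with probability
$$\max\{1-3\varphi/(2\pi),0\}=O\big(|\cos\varphi+\tfrac12|\big),$$
where the bound holds because $2\pi/3$ is the only zero of $\cos\varphi+\frac12$ in $[0,\pi]$, and it is simple. By (6.4), some coloring has $O(\omega N)$ monochromatic edges. Thus $\delta=O(\sqrt\mu+1/N)$, which bounds $\mu$ below by a positive constant for large $N$. □

*Proof of Theorem 6.1.* (a) Since $TS^{-1}=I+(T-S)+(T-S)(S^{-1}-I)$,
$$g(V)=\ell+\mathrm{tr}\big(V^\top(A-B+C)V\big)+\mathrm{tr}\big((T-S)(S^{-1}-I)\big).$$
The middle term is maximized by $V_0$. The last term has absolute value at most $2\epsilon^2\ell/(1-\epsilon)$. Hence $g_{\max}-g(V_0)\le4\epsilon^2\ell/(1-\epsilon)\le5\epsilon^2\ell$.

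(b) Apply Theorem 3.1 with $r=6$ to the system of Lemma 6.2. Then $\ell=6d$ and $m=18d$, and the assertion holds with $c=10^{-10}\mu_0^4/6^5$. □

**Remark 6.3.** On $\epsilon$-close data, (1.2) behaves quite differently. A standard rank argument [15] shows that the extreme points of
$$\{P:0\preceq P\preceq I,\ \mathrm{tr}(P)=\ell,\ \mathrm{tr}(BP)=\beta\}$$
are projectors. Indeed, two eigenvalues in $(0,1)$ would permit a perturbation that preserves both equations, and exactly one such eigenvalue is excluded by $\mathrm{tr}(P)=\ell$. On each of these sets the objective of (1.2) is linear in $P=VV^\top$. So relaxing $VV^\top$ to $0\preceq P\preceq I$, $\mathrm{tr}(P)=\ell$, does not change the optimal value. Cut the range of $\mathrm{tr}(BP)$ into $k$ equal intervals and freeze the denominator on each. Then $k$ semidefinite programs determine that value within $O(1/k)$. For $\ell=1$, compare [14].

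## 7 Concluding remarks

Problems (1.1) and (1.2) coincide for $\ell=1$, but they differ substantially for larger $\ell$. The first order condition of [23] extends to (1.1). Under (2.2), its rotation argument extends as well, but gives only the sharp positions $1,3,\dots,2\ell-1$. With $\ell$ columns, (1.1) can represent $\binom{\ell-1}2$ arbitrary quadratic equations on a sphere. By (4.1), it is itself described by $O(\ell^2)$ quadratic functions. These two facts account for the exponent $\Theta(\ell^2)$.

Our constructions also apply to a polynomial objective. With $P=VV^\top$,
$$\Phi(V)=\mathrm{tr}(D^2P)+\mathrm{tr}\big((W-D)P(W+D)P\big).$$
By (3.3), deciding whether $\min\Phi=0$ is $\exists\mathbb R$-hard. For some absolute constant $c>0$, it is NP-hard to distinguish this from $\min\Phi\ge c\ell$, even with $\|D\|_2,\|W\|_2\le1$. For growing $\ell$, this strengthens the hardness result of [10], using objectives whose quadratic part is a single trace.

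All of these are worst-case results, and we have not tried to optimize the constants. The leading coefficient of $\ell^2$ in the exponent of the number of isolated maximizers remains open. So does the largest index of a global maximizer without assumption (2.2). By Theorems 2.1 and 2.3, it lies between $\ell(\ell-1)/2$ and $\ell(\ell+1)/2$.
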